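\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The Inverse-Square Brachistochrone in a Cloud of Point Masses:\\ Selection of Weak Solutions and a $\sqrt{\log N}$ Collision Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study curves of fastest descent in the gravitational field of $N$ equal point masses drawn independently from a smooth density. As $N\to\infty$ these curves converge to the smooth brachistochrone of the mean field. We show that, if this limit crosses the cloud, they are nevertheless weak solutions that pass exactly through a diverging number of the masses. In space the number is $(c+o(1))\sqrt{\log N}$, and in the plane it is $(c+o(1))(N\log N)^{1/3}$. We determine the constants, the limiting distribution of the masses that are hit, and the time saved by hitting them, in terms of one universal constant for each dimension. In particular, the region in which no strong solution is optimal fills the shadow of the cloud up to a set of vanishing volume. For large random configurations, this answers a question of Grimm and Gemmer on the selection of strong or weak solutions.
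\end{abstract}

\section{Introduction}
Johann Bernoulli solved his 1696 problem of the curve of fastest descent by turning it into a problem in optics. Conservation of energy fixes the speed of the falling particle at every point, so the brachistochrone is a light ray in a medium whose index of refraction is the reciprocal of that speed \cite{SW}. In a smooth gravitational field the rays are smooth solutions of the Euler--Lagrange equations. At a point mass, however, the index of refraction vanishes, and a ray may break there.

For a single mass, Parnovsky \cite{Par}, Tee \cite{Tee}, and Gemmer, Nolan and Umble \cite{GNU} found a ``forbidden'' sector behind the mass which the smooth, or \emph{strong}, solutions do not enter. Grimm and Gemmer \cite{GG} filled this sector with \emph{weak} solutions that run through the mass itself. They closed their paper by asking what happens with many masses, and in particular how forbidden regions select between strong and weak solutions. They conjectured that weak solutions, if they occur, are made of strong solutions joined at the singularities. This structure turns out to be the easy part of the question. The difficulty is to decide whether a minimizer visits any masses, and how many.

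In this paper we answer the question for a cloud of $N$ independent masses of size $1/N$ with density $\rho$. One might expect the singularities to be irrelevant for large $N$, since the mean field is smooth and a single mass changes the speed appreciably only within a distance of order $1/N$. The opposite is true. In three dimensions we prove that
\begin{equation}\label{eq:intro}
\frac{\#\{\text{masses lying on the brachistochrone}\}}{\sqrt{\log N}}\longrightarrow \frac{3\mu_3}{2\sqrt2}\int_0^\tau\sqrt{\rho(\gamma(t))}\,dt
\end{equation}
in probability. Here $\gamma$ is the mean-field brachistochrone parametrized by time and $\mu_3$ is a universal positive constant. Thus the particle hits a universal multiple of $\sqrt{\log N}$ masses per local free-fall time $\rho^{-1/2}$, whatever its speed. In the planar setting of \cite{GG} the corresponding order is $(N\log N)^{1/3}$. Both statements are contained in Theorem \ref{thm:main}.

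The rates have a simple explanation. A curve that visits $k$ masses must move sideways by a distance $w$ to find each one, where $Nw^{d-1}/k\approx1$. Each detour costs a time of order $kw^2$. Passing through a mass, instead of at distance $w$, saves a time of order $N^{-1}\int_{1/N}^w dr/r\approx N^{-1}\log N$. Balancing the two gives $k^{d+1}\approx N^{3-d}(\log N)^{d-1}$. In space the powers of $N$ cancel, and weak solutions are selected by the Coulomb logarithm alone. To turn this into a proof we must show that the long-range fluctuations of the field cannot be exploited as profitably as the masses themselves, and the margin is only a fractional power of $\log N$. We must also distinguish exact collisions from near misses.

We know of no earlier result on the number of masses visited by a brachistochrone. The limiting problem that we obtain is known: a path earns a unit reward for each Poisson point on its graph and pays its kinetic energy. It was introduced for the Burgers equation by Bakhtin \cite{Bak} and by Bakhtin, Cator and Khanin \cite{BCK}, and it is studied as entropy-controlled last-passage percolation in \cite{BT,BSV}. Our use of subadditivity, shear invariance, scaling and first moments for that problem follows these works. Fastest paths through random disks of increased speed were simulated in \cite{GPMB}, where they are modeled by polygons joining the disks. In all of these models the rewards are local and are prescribed at the outset, whereas here they have to be derived from Newton's potential. Our estimate of the long-range fluctuations adapts the idea behind the theorem of Leighton and Shor \cite{LS,Tal}, namely that a curve must divide its energy among all scales; see also \cite{OPW}.

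Section 2 sets up the problem, states the theorem and proves the deterministic facts that we need, including a criterion for capture by a mass. In Section 3 we reduce the time of flight to a competition between detours and close encounters. In Section 4 we resolve this competition and prove the theorem. Section 5 discusses the scope of the result.

\section{Mathematical framework and governing equations}

\subsection{Mathematical framework}
Let $d\in\{2,3\}$, let $\rho$ be a smooth compactly supported probability density on $\R^d$, and let $X_1,\dots,X_N$ be independent points with density $\rho$. We call them the \emph{masses}. In both dimensions the force is inverse-square, so the potential and its mean are
\[
V_N(x)=-\frac1N\sum_{i=1}^N\frac1{|x-X_i|},\qquad V(x)=-\int\frac{\rho(x')}{|x-x'|}\,dx'.
\]
The particle is released from rest at a point $A$. Throughout we assume that $A\notin\supp\rho$ and that $V(A)$ is a regular value of the smooth function $V$. As in \cite{GG} we absorb the factor $1/2$ of the kinetic energy into the potential, so that the squared speeds in the two fields are
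\[
W_N=V_N(A)-V_N,\qquad W=V(A)-V.
\]
The times of flight along a rectifiable curve $\alpha$ are
\begin{equation}
T_N[\alpha]=\int_\alpha W_N^{-1/2}\,|dx|,\qquad T[\alpha]=\int_\alpha W^{-1/2}\,|dx|.
\end{equation}
The integrand is $+\infty$ where the squared speed is not positive, and $W_N^{-1/2}=0$ at the masses. The \emph{value functions} $\Val_N(B)$ and $\Val(B)$ are the infima over curves from $A$ to $B$. We call a minimizer of $T_N$ \emph{strong} if it avoids the masses and \emph{weak} otherwise.

We use two elementary properties of a curve $\alpha$ that minimizes $\int n\,|dx|$ between its endpoints. Wherever $n$ is smooth and positive, $\alpha$ is smooth, and its unit tangent $e$ satisfies the Euler--Lagrange equation
\begin{equation}\label{eq:ray}
e'=\nabla\log n-(e\cdot\nabla\log n)\,e
\end{equation}
in arclength. Next, let $\Ball(x,r)$ be a closed ball, and write $|\alpha\cap S|$ for the length of the part of $\alpha$ in a set $S$. Comparing $\alpha$ with the chord between its first and last points in the ball gives
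\begin{equation}\label{eq:chord}
|\alpha\cap S|\le 2r\,\frac{\sup_{\Ball(x,r)}n}{\inf_S n}\qquad\text{for }S\subset\Ball(x,r).
\end{equation}
This inequality compensates for the lack of coercivity at the masses.

\begin{prop}\label{prop:exist}
If $\Val_N(B)<\infty$ then $T_N$ has a minimizer from $A$ to $B$. The same holds for $T$.
\end{prop}
\begin{proof}
Let $n$ be the integrand, which is continuous with values in $[0,\infty]$. For $\eps>0$ the functional $\int(n+\eps)|dx|$ bounds length and is lower semicontinuous under uniform convergence, so it has a minimizer $\alpha_\eps$. Near a mass, $n$ is comparable to $|x-X_i|^{1/2}$. By Eq.~\eqref{eq:chord}, for small $r$ the length of $\alpha_\eps$ in the shell $r/2\le|x-X_i|\le r$ is at most $Cr$, uniformly in $\eps$. Away from the masses $n$ is bounded below. Summing over dyadic shells shows that the lengths of the $\alpha_\eps$ are bounded, and any limit as $\eps\to0$ is a minimizer.
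\end{proof}

\subsection{Brachistochrones of the mean field}\label{sec:mean}
To remove the degeneracy at the release point we treat the speed $z$ as an additional variable. For a uniform field this is the familiar passage to the Grushin plane. On the smooth compact hypersurface $M=\{(x,z):z^2=W(x)\}$ consider the control system
\begin{equation}\label{eq:control}
\dot x=z\mathbf u,\qquad \dot z=\tfrac12\nabla W(x)\cdot\mathbf u,\qquad|\mathbf u|\le1.
\end{equation}
A curve with finite time of flight, parametrized by time, lifts to a trajectory with $z=\sqrt W$. Conversely, a trajectory projects to a curve whose time of flight is at most its duration. Hence a minimizer from $A$ to a point of
\[
\Omega=\{B:W(B)>0,\ \Val(B)<\infty\}
\]
lifts to a time-optimal trajectory. Represent covectors on $M$ by pairs $(p,\zeta)$ modulo $(-\nabla W,2z)$. The Pontryagin maximum principle \cite{AS} gives a nonvanishing covector along the trajectory for which the maximized Hamiltonian $|zp+\frac12\zeta\nabla W|$ is constant. The constant is not zero, because the control fields span the tangent space where $z\neq0$. Normalizing it to $1$, we obtain Eq.~\eqref{eq:control} together with
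\begin{equation}\label{eq:ham}
\mathbf u=zp+\tfrac12\zeta\nabla W,\qquad\dot p=-\tfrac12\zeta\,\nabla^2W\,\mathbf u,\qquad\dot\zeta=-p\cdot\mathbf u.
\end{equation}
Where $z=0$ these equations give $|\dot z|=\frac12|\nabla W|\ne0$. Since $z\ge0$ along the lift, it follows that $W>0$ on the minimizer except at $A$. The initial data can be written uniquely as
\[
x=A,\qquad z=0,\qquad\zeta=2/|\nabla W(A)|,\qquad p=y\in\nabla W(A)^\perp\cong\R^{d-1}.
\]
Let $\Psi(t,y)$ be the $x$-component of the solution. The map $\Psi$ is smooth, and every minimizer has the form $\Psi(\cdot,y)$.

We call $B\in\Omega$ a \emph{regular target} if there is exactly one minimizer $\gamma=\Psi(\cdot,y_0)$ from $A$ to $B$, and $D\Psi(\tau,y_0)$ is invertible at $\tau=\Val(B)$. In other words, $B$ is not a cut point. Near such a minimizer $\Psi$ provides convenient coordinates.

\begin{prop}\label{prop:regular}
Almost every $B\in\Omega$ is a regular target. If $B$ is regular and $0<t_0<\tau$, then $\Psi$ is a diffeomorphism on a neighborhood of $[t_0,\tau]\times\{y_0\}$. On this neighborhood
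\begin{equation}\label{eq:coords}
\Val(\Psi(t,y))=t,\qquad W^{-1}|dx|^2=dt^2+h_{t,y}(dy,dy),
\end{equation}
where $h$ is smooth and positive definite.
\end{prop}
\begin{proof}
The function $\Val$ is locally Lipschitz on the bounded open set $\Omega$. At a point of differentiability every minimizer arrives with velocity $W\nabla\Val$, so there is only one. The first claim follows from the theorems of Rademacher and Sard.

Let $B$ be regular and $B_k\to B$. By compactness and uniqueness, minimizers to $B_k$ converge uniformly to $\gamma$. Near $B$ they solve Eq.~\eqref{eq:ray}, so their velocities converge as well. Running Eqs.~\eqref{eq:control}--\eqref{eq:ham} backwards shows that their parameters converge to $y_0$. Since $\Psi$ is injective near $(\tau,y_0)$, it follows that for all $y$ near $y_0$ the curve $\Psi(\cdot,y)$ minimizes up to a time slightly larger than $\tau$. This gives the first identity.

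Let $d_W$ be the Riemannian distance of $W^{-1}|dx|^2$ on $\Omega$. For a small fixed $\eps$ and for $x$ near $\Psi(t,y)$,
\[
t+\eps-d_W(x,\Psi(t+\eps,y))\le\Val(x)\le t-\eps+d_W(\Psi(t-\eps,y),x).
\]
Both bounds are smooth, and at $x=\Psi(t,y)$ they have the same value and the same gradient $\partial_t\Psi/W$. Thus $\Val$ has a first-order expansion with a uniformly quadratic remainder at all these points. Comparing the expansions at two points $x,x'$ on a ball of radius $|x-x'|$ shows that the two gradients differ by at most $C|x-x'|$. Now $(t,y)\mapsto(\Psi,\partial_t\Psi/W)$ is an immersion, since it is swept out by a flow on $T^*M$ from a submanifold to which the flow is not tangent. Therefore $\Psi$ is an immersion too. It is injective on $[t_0,\tau]\times\{y_0\}$, so it is a diffeomorphism nearby. Finally, $\partial_t$ is a unit vector and is the Riemannian gradient of $\Val=t$, which gives the form of the metric.
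\end{proof}

\subsection{Statement of the main theorem}
Take a Poisson process of unit intensity in $\R\times\R^{d-1}$, and define
\begin{equation}\label{eq:mu}
Y_L=\sup_{y(0)=y(L)=0}\Big(\#\{\text{points on the graph of }y\}-\frac12\int_0^L|\dot y|^2\Big),\qquad\mu_d=\lim_{L\to\infty}\frac{Y_L}L.
\end{equation}
The supremum is over $y\in H^1([0,L];\R^{d-1})$. The limit is a deterministic number in $(0,\infty)$ \cite{BCK,BSV}; the short proof is recalled in Section \ref{sec:poisson}. Put
\[
\kappa=\frac{d-1}{d+1},\qquad k_N=N^{1-2\kappa}(\log N)^\kappa=\begin{cases}(N\log N)^{1/3},&d=2,\\ (\log N)^{1/2},&d=3.\end{cases}
\]
An event holds \emph{with high probability} if its probability tends to $1$ as $N\to\infty$.

\begin{theorem}\label{thm:main}
Let $B$ be a regular target, and let $\gamma:[0,\tau]\to\R^d$ be its mean-field brachistochrone, parametrized by time. With high probability, minimizers $\alpha_N$ of $T_N$ from $A$ to $B$ exist and consist of smooth solutions of Eq.~\eqref{eq:ray} joined at masses. The following limits hold in probability, uniformly in the choice of $\alpha_N$.
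\begin{enumerate}
\item[(i)] The curves $\alpha_N$ converge uniformly to $\gamma$.
\item[(ii)] For every continuous function $\varphi$ on $\R^d$,
\[
\frac1{k_N}\sum_{i:\,X_i\in\alpha_N}\varphi(X_i)\longrightarrow(1+\kappa)\,\kappa^\kappa\mu_d\int_0^\tau\big(\varphi\,\rho^{1-\kappa}\,W^{\frac12-\kappa}\big)(\gamma(t))\,dt.
\]
\item[(iii)] Let $\Xi_N=-\frac12\int_0^\tau\frac{W_N-W}W(\gamma(t))\,dt$ be the first-order change in the time of flight along $\gamma$. Then
\[
\frac N{k_N\log N}\big(\Val(B)+\Xi_N-\Val_N(B)\big)\longrightarrow\kappa^{1+\kappa}\mu_d\int_0^\tau\big(\rho^{1-\kappa}\,W^{-1-\kappa}\big)(\gamma(t))\,dt.
\]
\end{enumerate}
\end{theorem}

Taking $d=3$ and $\varphi=1$ gives Eq.~\eqref{eq:intro}. To state the consequence for forbidden regions, define the \emph{shadow} $\Sigma$ of the cloud to be the set of regular targets whose mean-field brachistochrone meets $\{\rho>0\}$.

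\begin{corollary}\label{cor:shadow}
The expected volume of the set of $B\in\Sigma$ that are reached by a strong minimizer of $T_N$ tends to zero.
\end{corollary}
\begin{proof}
For each $B\in\Sigma$ the probability of a strong minimizer tends to zero by Theorem \ref{thm:main}(ii). The set of $(X_1,\dots,X_N,B)$ admitting one is the projection of a Borel set, and so is Lebesgue measurable. Since $\Sigma$ is bounded, the claim follows from Fubini's theorem and dominated convergence.
\end{proof}

From now on the regular target $B$ is fixed, and we translate $y$ so that $y_0=0$. The letters $c,C$ denote positive constants independent of $N$.

\subsection{Stability near the release point}
Fix a closed ball $U$ centered at $A$ which is disjoint from $\supp\rho$ and on which $\nabla W\ne0$. Fix $t_0\in(0,\tau)$ so small that a curve from $A$ with speed at most $(1+\sup_UW)^{1/2}$ cannot reach $\partial U$ by time $2t_0$, and put $A_0=\gamma(t_0)$. In $U$ the random field is a smooth perturbation of the mean field, and the next proposition describes its effect.

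\begin{prop}\label{prop:launch}
There is a neighborhood of $A_0$ with the following property. Let $f$ be smooth with $f(A)=0$ and $\|f\|_{C^5(U)}\le1$, and let $\Val^\lambda$ be the value function for the squared speed $W+\lambda f$. For small $|\lambda|$, uniformly in $f$, we have $|\nabla\Val^\lambda-\nabla\Val|\le C|\lambda|$ on this neighborhood, and
\[
\Val^\lambda(A_0)=t_0-\frac\lambda2\int_0^{t_0}\frac fW(\gamma(t))\,dt+O(\lambda^2).
\]
\end{prop}
\begin{proof}
Curves with time of flight at most $2t_0$ stay in $U$, where the derivation of Eq.~\eqref{eq:ham} applies to $W+\lambda f$. We keep the parameter space $\nabla W(A)^\perp$. The resulting map $\Psi^\lambda(t,y)$ is bounded in $C^2$ as a function of $(t,y,\lambda)$ near $(t_0,0,0)$, uniformly in $f$. By Proposition \ref{prop:regular} it has a local inverse $(t^\lambda(x),y^\lambda(x))$, which is bounded in $C^2$ as a function of $(x,\lambda)$ near $(A_0,0)$. Clearly $\Val^\lambda\le t^\lambda$.

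The initial arc of $\gamma$ is the only minimizer of $T$ to $A_0$, since another would give a second minimizer to $B$. As in the proof of Proposition \ref{prop:regular}, the parameters of the perturbed minimizers to $x$ therefore tend to $(t_0,0)$ as $(x,\lambda)\to(A_0,0)$, along any sequence of functions $f$. Hence $\Val^\lambda=t^\lambda$ near $(A_0,0)$. This gives the gradient bound and a Taylor expansion in $\lambda$ with remainder $O(\lambda^2)$.

It remains to identify the linear term. By Eq.~\eqref{eq:control}, $|\gamma(t)-A|\le Ct^2$ and $W(\gamma(t))\ge ct^2$, so $|f|\le CW$ on $\gamma([0,t_0])$. Thus $\Val^\lambda(A_0)\le\int_0^{t_0}(1+\lambda f/W)^{-1/2}(\gamma(t))\,dt$ for small $\lambda$ of either sign, with equality at $\lambda=0$. The derivatives of the two sides at $\lambda=0$ must then agree.
\end{proof}

\subsection{Capture by a single mass}
We now show that a minimizer cannot narrowly miss an isolated mass. The idea is that a strong solution is deflected away from the mass, and after a long enough run the deflected curve is slower than its own chord.

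\begin{prop}\label{prop:capture}
The following holds for all $\beta$ larger than an absolute constant. Suppose that the squared speed is $m|x-X|^{-1}+\psi(x)$, where $m>0$ and $\psi(X)>0$, and put $r_*=m/\psi(X)$. Suppose that $\psi$ is smooth on $\Ball(X,\beta^4r_*)$, with $|\nabla\psi|\le\beta^{-7}\psi(X)/r_*$ there. If a minimizer has its endpoints outside this ball and meets $\Ball(X,\beta r_*)$, then it passes through $X$.
\end{prop}
\begin{proof}
By scaling we may take $X=0$ and $m=\psi(0)=r_*=1$. On the ball we then have $|\nabla\psi|\le\beta^{-7}$ and $|\psi-1|\le\beta^{-3}$. Write $r=|x|$, $\omega=x/r$ and $n=(\psi+1/r)^{-1/2}$, so that
\[
\nabla\log n=\frac qr\,\omega+\xi,\qquad q=\frac1{2(1+r\psi)}\in(0,\tfrac12),\qquad|\xi|\le\beta^{-7}.
\]
Suppose that the minimizer $\alpha$ has least distance $b\in(0,\beta]$ from the origin, attained at arclength $s=0$. Let $s_-<0<s_+$ be the nearest parameters at which $r=\beta^4$. Applying Eq.~\eqref{eq:chord} to dyadic shells gives $s_+-s_-\le C\beta^4$.

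Let $\phi\in[0,\pi]$ be the angle between the tangent $e$ and $\omega$. It is Lipschitz, $\phi(0)=\pi/2$, and $|\omega'|=r^{-1}\sin\phi$. Eq.~\eqref{eq:ray} gives
\[
(\cos\phi)'=(1+q)\,r^{-1}\sin^2\phi+\xi\cdot(\omega-e\cos\phi).
\]
Since $|\omega-e\cos\phi|=\sin\phi$, and $\phi'=0$ almost everywhere on $\{\sin\phi=0\}$, we obtain
\begin{equation}\label{eq:phi}
\big|\phi'+(1+q)|\omega'|\big|\le\beta^{-7}\quad\text{almost everywhere.}
\end{equation}
On $[0,b/4]$ we have $b\le r\le5b/4$ and $|\phi'|\le2/b$. Hence $|\phi-\pi/2|\le1/2$ and $q\ge c/\beta$ there, so that $\int_0^{s_+}q|\omega'|\ge c/\beta$. Integrating Eq.~\eqref{eq:phi} yields
\[
\int_0^{s_+}|\omega'|\le\frac\pi2-\frac c\beta+C\beta^{-3}.
\]
The same bound holds on $[s_-,0]$. For large $\beta$ the points $\alpha(s_\pm)$ therefore subtend an angle at most $\pi-c/\beta$ at the origin, and their distance is at most $2\beta^4-c\beta^2$. Since $n\le1+\beta^{-3}$, the chord between them takes time at most $2\beta^4-c\beta^2+C\beta$. The arc takes time at least
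\[
2\int_\beta^{\beta^4}\big(1-\beta^{-3}-r^{-1}\big)\,dr\ge2\beta^4-C\beta.
\]
For large $\beta$ this contradicts minimality.
\end{proof}

\section{Brachistochrone Problem in a Random Inverse-Square Field}

\subsection{Framework}
Write $m=1/N$ and $\Lambda=\log N$. The time saved at one mass, the time between masses, the sideways displacement and the slope will have the respective orders
\[
g=m\Lambda,\qquad\ell=1/k_N,\qquad w=(g\ell)^{1/2},\qquad\theta=w/\ell.
\]
These satisfy $Nw^{d-1}\ell=1$, $\theta^2=g/\ell$, $m/w=\theta/\Lambda$ and $w^{d-1}=\theta^2/\Lambda$. Explicitly,
\[
\begin{array}{c|ccc}
&\ell&w&\theta\\ \hline
d=2&N^{-1/3}\Lambda^{-1/3}&N^{-2/3}\Lambda^{1/3}&N^{-1/3}\Lambda^{2/3}\\
d=3&\Lambda^{-1/2}&N^{-1/2}\Lambda^{1/4}&N^{-1/2}\Lambda^{3/4}
\end{array}
\]
Our aim is to compute times of flight up to $o(\theta^2)$. We also use the auxiliary scales
\[
r_0=w\Lambda^{-1/8},\qquad R=N^{-1.1/d},\qquad\eta=\theta\Lambda^{-1/4}.
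\]
Note that $N^{-0.9}\ll r_0\ll R$ and $\log(r_0/m)=(\kappa+o(1))\Lambda$. We split the squared speed into its mean, a \emph{near field} $P$, and the remaining \emph{far field} $F$:
\begin{equation}\label{eq:split}
W_N=W+F+P,\qquad P(x)=m\sum_i\big(|x-X_i|^{-1}-r_0^{-1}\big)_+.
\end{equation}
With $K(x)=1/\max(|x|,r_0)$ we have
\begin{equation}\label{eq:F}
F=F^\circ+V_N(A)-V(A)-\Ex P,\qquad F^\circ(x)=m\sum_iK(x-X_i)-\Ex K(x-X_1).
\end{equation}
Moreover $0\le\Ex P\le Cr_0^{d-1}\le C\theta^2/\Lambda$. We use Bernstein's inequality in the following form: for bounded $f$ and $H>0$, with probability at least $1-2e^{-H}$,
\begin{equation}\label{eq:bern}
\Big|m\sum_if(X_i)-\Ex f(X_1)\Big|\le C\big(mH\,\Ex f(X_1)^2\big)^{1/2}+CmH\|f\|_\infty.
\end{equation}
Call a mass \emph{isolated} if neither $B$ nor any other mass lies within distance $N^{-0.9}$ of it.

\begin{prop}\label{prop:good}
With high probability:
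\begin{enumerate}
\item[(a)] every ball of radius $R$ contains at most $11$ masses;
\item[(b)] all but $o(k_N)$ masses are isolated;
\item[(c)] $\|W_N-W\|_{C^5(U)}\le\eta$, $\ \sup|F|\le C\eta$, and $\int_{t_0}^\tau P(\gamma(t))\,dt\le\eta^2$.
\end{enumerate}
\end{prop}
\begin{proof}
The probability that (a) fails is at most $N^{12}(CR^d)^{11}\to0$. The expected number of masses that are not isolated is $O(N^{2-0.9d})=o(k_N)$, which gives (b). The last bound in (c) is Markov's inequality. The function $W_N-W$ is an average of independent centered variables that are bounded in the Hilbert space $H^7(U)\subset C^5(U)$. Since $m=o(\eta^2)$, Chebyshev's inequality gives the first bound in (c), and likewise $|V_N(A)-V(A)|\le\eta$.

It remains to bound $F^\circ$. Let $K_R=1/\max(|x|,R)$. By (a), the kernel $K-K_R$ contributes at most $11m/r_0+CR^{d-1}=o(\eta)$. The second moment of $K_R(x-X_1)$ is $O(\Lambda^{3-d})$. By Eq.~\eqref{eq:bern} with $H=20\Lambda$, the contribution of $K_R$ at a given point is at most $C(m\Lambda^{4-d})^{1/2}+Cm\Lambda/R\le C\eta$. We take a union bound over a net of mesh $N^{-3}$ in $\Ball(0,N)$ and use that $K_R$ is $R^{-2}$-Lipschitz. Outside this ball $F^\circ=O(1/N)$.
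\end{proof}

In what follows we work on this event and take $N$ large.

\subsection{Geometry of minimizers}
Fix a thin closed cylinder $Q=[t_0-c,\tau+c]\times\{|y|\le c\}$ on which Proposition \ref{prop:regular} applies, and whose section $\{t=t_0\}$ is mapped into the neighborhood in Proposition \ref{prop:launch}. We first show that minimizers stay near $\gamma$ and do not accumulate length in small balls.

\begin{prop}\label{prop:geom}
Minimizers $\alpha$ of $T_N$ from $A$ to $B$ exist, and they are uniformly within $o(1)$ of $\gamma$. Each consists of an arc in $U$ followed by an arc $\alpha^+\subset\Psi(Q)$ that starts on the section $\{t=t_0\}$, and $W_N>0$ on $\alpha$ except at $A$. Moreover $T[\alpha^+]=\tau-t_0+o(1)$, and:
\begin{enumerate}
\item[(a)] at most $C/R$ masses lie within distance $r_0$ of $\alpha^+$;
\item[(b)] $|\alpha^+\cap\Ball(X_i,r)|$ is at most $Cr$ for $r\le r_0$, and at most $(2+o(1))r$ for $m\Lambda^2\le r\le r_0$;
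\item[(c)] $|\alpha^+\cap\Ball(x,r)|\le Cr$ for all $x$ and all $r\ge r_0$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $W_N\ge W-C\eta$ everywhere. Going optimally to $A_0$ and then following $\gamma$ shows, by Proposition \ref{prop:launch}, that $\Val_N(B)\le\tau+o(1)$. So minimizers exist by Proposition \ref{prop:exist}. Let $\mathcal B=\bigcup_i\Ball(X_i,m\Lambda)$. Outside $\mathcal B$ we have $P\le11/\Lambda$, and hence $W_N=W+o(1)$.

Parametrize $\alpha$ by time. Cut a subarc $\alpha|_{[s,s']}$ into successive pieces, each ending when it first reaches distance $R/2$ from its starting point. A piece comes within $r_0$ of at most $11$ masses. Every piece but the last therefore has length at least $R/2-22m\Lambda$ outside $\mathcal B$. It follows that
\begin{equation}\label{eq:speed}
|\alpha(s')-\alpha(s)|\le\int_s^{s'}\sqrt{W_+(\alpha(t))}\,dt+o(1),
\end{equation}
and that the subarc comes within $r_0$ of at most $C(1+(s'-s)/R)$ masses. This gives (a).

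By Eq.~\eqref{eq:speed}, every sequence of minimizers with $N\to\infty$ has a uniformly convergent subsequence. The limit has speed at most $\sqrt{W_+}$ and reaches $B$ by time $\tau$, so it is $\gamma$. In particular $\alpha$ crosses the section at a time $t_0+o(1)$, and we let $\alpha^+$ start at such a crossing. Then $W_N\ge c$ on $\alpha^+$. The preceding arc lies in $U$, where the argument of Section \ref{sec:mean} shows that $W_N>0$ on it except at $A$.

Let $\Delta(x)$ be the distance from $x$ to the nearest mass. Near $\alpha^+$, the function $W_N$ is comparable to $1+m/\Delta$. By Eq.~\eqref{eq:chord}, for $r\le r_0$ the length of $\alpha^+$ in
\[
S_j(r)=\{x\in\Ball(X_j,r):\Delta(x)\ge r/2\}
\]
is at most $Cr$. Apart from the masses themselves, $\Ball(X_i,r)$ is covered by the sets $S_j(2^{-k}r)$ with $k\ge0$ and $X_j\in\Ball(X_i,2r)$. There are at most $11$ such masses, which proves the first bound in (b). For the second, the length in $\Ball(X_i,r)\setminus\mathcal B$ is at most $(2+o(1))r$ by Eq.~\eqref{eq:chord}, while the length in $\Ball(X_i,r)\cap\mathcal B$ is at most $Cm\Lambda$ by the first bound.

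By (a) and (b), $|\alpha^+\cap\mathcal B|\le Cm\Lambda/R=o(1)$. Hence $T[\alpha^+]\le T_N[\alpha^+]+o(1)\le\tau-t_0+o(1)$, and $T[\alpha^+]\ge\tau-t_0$ by Eq.~\eqref{eq:coords}.

It suffices to prove (c) for $r$ below a small constant. The subarc between the first and last visits to $\Ball(x,r)$ takes time at most $Cr$, by comparison with the chord. Its length outside $\mathcal B$ is then at most $Cr$, and its length inside $\mathcal B$ is at most $Cm\Lambda(1+r/R)\le Cr$.
\end{proof}

We now isolate a deterministic class of arcs with these properties. For an arc $\alpha\subset\Psi(Q)$ from the section $\{t=t_0\}$ to $B$, define the \emph{excess}
\[
E(\alpha)=T[\alpha]-(\tau-t_0)\ge0.
\]
Call $\alpha$ \emph{tame} if $E(\alpha)\le1$ and $|\alpha\cap\Ball(x,r)|\le C_0r$ for all $x$ and all $r\ge r_0$. We fix $C_0$ so large that the length bound holds for the arcs $\alpha^+$ and for all graphs $t\mapsto\Psi(t,y(t))$ with $|\dot y|\le1$.

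We always parametrize a tame arc as $\alpha(s)=\Psi(t(s),y(s))$, $s\in[t_0,\tau]$, with constant speed $1+E/(\tau-t_0)$ in the metric \eqref{eq:coords}. Since $\int\dot t\,ds=\tau-t_0$,
\[
\int_{t_0}^\tau\big((\dot t-1)^2+h_{t,y}(\dot y,\dot y)\big)\,ds=2E+\frac{E^2}{\tau-t_0}.
\]
Put $u(s)=(t(s)-s,y(s))$, so that $u(\tau)=0$, and define the kinetic energy
\[
\Dir(y)=\frac12\int_{t_0}^\tau h_{s,0}(\dot y,\dot y)\,ds.
\]
Then
\begin{equation}\label{eq:kin}
\|u\|_\infty+\|\dot u\|_2\le C\sqrt E,\qquad\Dir(y)\le(1+C\sqrt E)\,E,\qquad|t(s)-s|\le E.
\end{equation}
The last bound follows by integrating $\dot t\le1+E/(\tau-t_0)$ from each endpoint.

\subsection{The far field}
The next proposition shows that no tame arc can profit from the far field. The proof is a chaining argument. In the plane, estimating each of the $\log N$ scales separately would give an error of exactly the order $\theta^2$ that we want to compute. We gain a power of $\Lambda$ because a curve cannot spend all of its energy at every scale. Define
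\[
Z(\alpha)=\int_{t_0}^\tau\frac{F^\circ(\alpha(s))}{W(\gamma(s))}\,ds=m\sum_if_\alpha(X_i)-\Ex f_\alpha(X_1),\qquad f_\alpha(x)=\int_{t_0}^\tau\frac{K(\alpha(s)-x)}{W(\gamma(s))}\,ds.
\]

\begin{prop}\label{prop:far}
With high probability, every tame arc satisfies
\[
|Z(\alpha)-Z(\gamma)|\le C\Lambda^{-1/8}\,\theta\big(\theta+\sqrt{E(\alpha)}\big).
\]
\end{prop}
\begin{proof}
\emph{Step 1: increments.} Let $\alpha,\tilde\alpha$ be tame with $\|\alpha-\tilde\alpha\|_\infty\le\eps$. We claim that
\begin{equation}\label{eq:incr}
\|f_\alpha-f_{\tilde\alpha}\|_\infty\le\frac{C\eps}{r_0},\qquad\Ex(f_\alpha-f_{\tilde\alpha})(X_1)^2\le\begin{cases}C\eps,&d=2,\\ C\eps^2\Lambda,&d=3.\end{cases}
\end{equation}
Let $D(x)=\max(r_0,\dist(x,\alpha\cup\tilde\alpha))$. Each arc lies in $\Ball(x,r)$ for a set of parameters of measure at most $Cr$ when $r\ge r_0$. Also
\[
|K(v)-K(v')|\le|v-v'|\,\big(K(v)^2+K(v')^2\big).
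\]
Summing over dyadic shells about $x$ gives $|f_\alpha-f_{\tilde\alpha}|\le C\eps/D$. Suppose that $D(x)<\eps$. The parameters with $|\alpha(s)-x|>2\eps$ contribute at most $C$ by the same estimate. The others contribute at most $C(1+\log(\eps/D))$, as we see by bounding the two kernels separately. In all cases,
\[
|f_\alpha-f_{\tilde\alpha}|\le C\log(1+\eps/D).
\]
The arcs have bounded length, so $\mathbb P(D(X_1)\le r)\le Cr^{d-1}$. A dyadic sum over $r_0\le r\le C$ now gives Eq.~\eqref{eq:incr}.

\emph{Step 2: dividing the energy among scales.} Fix $\sigma\in\{\theta,2\theta,4\theta,\dots\}$ with $\sigma\le C$, and consider the tame arcs with $\|\dot u\|_2\le\sigma$. For a dyadic subinterval $I$ of $[t_0,\tau]$, let $b_I$ be the largest distance on $I$ between $u$ and its linear interpolant, and let $c_I$ be this distance at the midpoint. Bessel's inequality for the Haar system gives $\sum_Ic_I^2/|I|\le\sigma^2$. Let $I'$ range over the descendants of $I$ of generation $k$. Then $b_I\le\sum_{k\ge0}\max_{I'}c_{I'}$, so $b_I^2\le C\sum_k2^{k/2}\sum_{I'}c_{I'}^2$. Consequently
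\begin{equation}\label{eq:beta}
\sum_I\frac{b_I^2}{|I|}\le C\sigma^2.
\end{equation}

Let $\eps_j=2^{-j}\sigma$ for $0\le j\le J=\lceil3\log_2N\rceil$. Starting from $[t_0,\tau]$, bisect an interval whenever $b_I>\eps_j$. This produces a partition into $n_j$ intervals, where $n_j-1\le\#\{I:b_I>\eps_j\}$. Put $x_j=2^{-j}n_j$.

Let $\mathcal J$ be a nonempty set of indices and let $\lambda>0$. For each $j$ at most $C\lambda/\eps_j$ dyadic intervals have $\lambda|I|\ge\eps_j$. For each $I$, the sum of those $\eps_j$ with $\lambda|I|<\eps_j<b_I$ is at most $2b_I^2/(\lambda|I|)$. By Eq.~\eqref{eq:beta},
\[
\sum_{j\in\mathcal J}\eps_j(n_j-1)\le C\lambda|\mathcal J|+C\sigma^2/\lambda.
\]
Choosing $\lambda=\sigma|\mathcal J|^{-1/2}$ gives $\sum_{j\in\mathcal J}x_j\le C|\mathcal J|^{1/2}$. We apply this to single indices, and then to all indices together with the Cauchy--Schwarz inequality, to get
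\begin{equation}\label{eq:xj}
x_j\le C,\qquad\sum_{j\le J}\sqrt{x_j}\le C\Lambda^{3/4}.
\end{equation}

\emph{Step 3: chaining.} The $j$th \emph{code} of an arc consists of its $j$th partition and the values of $u$ at the partition points, rounded to $\eps_j\Z^d$. Arcs with the same $j$th code are within $C\eps_j$ of each other. There are at most $4^n$ dyadic partitions into $n$ intervals. The rounded values end at $0$, and their increments have total length at most $C(2^j+n)\eps_j$. So the logarithm of the number of codes with a given $n_j\le C2^j$ is at most
\[
Cn_j\log(2+2^j/n_j)\le C_12^j\sqrt{x_j}.
\]
For each code choose, deterministically, one arc of the class with that code. Let $\pi_j\alpha$ be the chosen arc with the same $j$th code as $\alpha$, and set $\pi_{-1}\alpha=\gamma$ and $n_{-1}=x_{-1}=0$. Then $\|\pi_j\alpha-\pi_{j-1}\alpha\|_\infty\le C\eps_j$. Apply Eq.~\eqref{eq:bern} to every possible difference $f_{\pi_j\alpha}-f_{\pi_{j-1}\alpha}$, with
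\[
H_j=(C_1+1)\,2^j\big(\sqrt{x_{j-1}}+\sqrt{x_j}\big)+3\log\Lambda.
\]
For given $\sigma$ and $j$ the total probability of failure is at most $2\Lambda^{-3}\sum_{n,n'\ge0}e^{-\sqrt n-\sqrt{n'}}$. There are $O(\Lambda^2)$ pairs $(\sigma,j)$, so with high probability all of these inequalities hold.

By Eq.~\eqref{eq:xj}, $H_j\le C(2^j+\log\Lambda)$ and $\sum_j\eps_jH_j\le C\sigma\Lambda^{3/4}$. We insert Eq.~\eqref{eq:incr} into Eq.~\eqref{eq:bern} and sum over $j$. Since $m/r_0=\theta\Lambda^{-7/8}$, the terms linear in $H_j$ add up to at most $C\theta\sigma\Lambda^{-1/8}$. For $d=2$ we have $m=\theta^3\Lambda^{-2}$, and the remaining terms add up to at most
\[
C\sum_j(m\eps_jH_j)^{1/2}\le C(m\sigma)^{1/2}\Lambda^{7/8}=C\theta^{3/2}\sigma^{1/2}\Lambda^{-1/8}\le C\theta\sigma\Lambda^{-1/8}.
\]
For $d=3$ we have $(m\Lambda)^{1/2}=\theta\Lambda^{-1/4}$, and they add up to at most
\[
C(m\Lambda)^{1/2}\sum_j\eps_jH_j^{1/2}\le C\theta\sigma\Lambda^{-1/4}(\log\Lambda)^{1/2}.
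\]
Finally, $|Z(\alpha)-Z(\pi_J\alpha)|\le C\eps_J/r_0\le C\sigma N^{-2}$. Taking the smallest admissible $\sigma$ and using Eq.~\eqref{eq:kin} completes the proof.
\end{proof}

\subsection{The near field}
For a tame arc let $\mathcal T(\alpha)=\Val_N(\alpha(t_0))+T_N[\alpha]$. This is the time needed to go optimally to the start of $\alpha$ and then follow it. Thus $\Val_N(B)\le\mathcal T(\alpha)$, with equality for the arcs $\alpha^+$. Define the \emph{gain} due to the near field by
\[
G(\alpha)=\int_\alpha\big((W+F)^{-1/2}-(W+F+P)^{-1/2}\big)\,|dx|\ge0.
\]
Up to a negligible error, the brachistochrone maximizes gain minus excess.

\begin{prop}\label{prop:reduce}
With high probability, every tame arc satisfies
\[
\mathcal T(\alpha)=\tau+\Xi_N+E(\alpha)-G(\alpha)+O\big(\Lambda^{-1/8}(\theta^2+E(\alpha))\big).
\]
\end{prop}
\begin{proof}
The function $\Val$ is constant on the section $\{t=t_0\}$, and $|\alpha(t_0)-A_0|\le C\sqrt E$. Proposition \ref{prop:launch} with $\lambda=\eta$ and $\lambda f=W_N-W$ gives
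\[
\Val_N(\alpha(t_0))=t_0-\frac12\int_0^{t_0}\frac{W_N-W}W(\gamma)\,dt+O(\eta^2+\eta\sqrt E).
\]
Expanding $(1+F/W)^{-1/2}$ and using Eq.~\eqref{eq:kin}, we find
\[
T_N[\alpha]+G(\alpha)=\tau-t_0+E-\frac12\int_{t_0}^\tau\frac{F(\alpha(s))}{W(\gamma(s))}\,ds+O(\eta^2+\eta\sqrt E).
\]
By Eq.~\eqref{eq:F}, replacing $F(\alpha)$ by $F(\gamma)$ changes the last integral by $Z(\gamma)-Z(\alpha)+O(\theta^2/\Lambda)$. By Proposition \ref{prop:good}(c), replacing $F(\gamma)$ by $(W_N-W)(\gamma)$ changes it by $O(\eta^2)$. We now add the two displays and apply Proposition \ref{prop:far}.
\end{proof}

The gain is essentially a weighted count of masses. Write $X_i=\Psi(t_i,y_i)$ for the masses in $\Psi(Q)$, and define the \emph{reward}
\begin{equation}\label{eq:reward}
a_*(t)=\kappa\,W(\Psi(t,0))^{-3/2}.
\end{equation}

\begin{prop}\label{prop:gain}
\begin{enumerate}
\item[(a)] Let $\alpha^+$ be as in Proposition \ref{prop:geom}. Let $\mathcal S$ index the masses at distance less than $r_0$ from $\alpha^+$, and let $\mathcal S'\subset\mathcal S$ index those at distance greater than $N^{-0.995}$. Then
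\[
G(\alpha^+)\le(1+o(1))\,g\sum_{i\in\mathcal S}a_*(t_i)-cg\,|\mathcal S'|.
\]
\item[(b)] Let $\alpha$ be a tame arc with $E(\alpha)=o(1)$ that passes through masses $X_i$, $i\in\mathcal I$. Suppose that these are more than $2r_0$ from each other and from the endpoints of $\alpha$. Then $G(\alpha)\ge(1-o(1))\,g\sum_{i\in\mathcal I}a_*(t_i)$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) The integrand of $G$ is bounded, and by convexity it is at most $\frac12(W+F)^{-3/2}P$. Hence it is at most
\[
\sum_{i\in\mathcal S}\min\Big(C,\frac{c_im}{|x-X_i|}\Big)\mathbf 1_{\{|x-X_i|<r_0\}},\qquad c_i=\big(\tfrac12+o(1)\big)W(X_i)^{-3/2}.
\]
Let $b_i=\dist(X_i,\alpha^+)$ and $L_i(r)=|\alpha^+\cap\Ball(X_i,r)|$, which vanishes for $r<b_i$. By Proposition \ref{prop:geom}(b), the $i$th term contributes at most
\[
CL_i(m)+c_im\Big(\frac{L_i(r_0)}{r_0}+\int_m^{r_0}\frac{L_i(r)}{r^2}\,dr\Big)\le(2+o(1))\,c_im\log\frac{r_0}{\max(b_i,m)}+Cm\log\Lambda.
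\]
The first logarithm on the right is at most $(\kappa+o(1))\Lambda$. For $i\in\mathcal S'$ it is at most $(\kappa-0.005+o(1))\Lambda$.

(b) The balls $\Ball(X_i,r_0)$ are disjoint, and $\alpha$ runs twice between the center and the boundary of each. The integrand increases with $P$. At distance $r\in[m\Lambda,r_0]$ from $X_i$ it is therefore at least $(\frac12-o(1))W(X_i)^{-3/2}m(r^{-1}-r_0^{-1})$. Integrating in $r$ gives the claim.
\end{proof}

\section{Selection of Weak Solutions}

\subsection{Paths through random points}\label{sec:poisson}
We need to count points that are near a path as well as points that lie on it. Let $y\in H^1([0,L];\R^{d-1})$ with $y(L)=0$. A point $(p,q)\in\R\times\R^{d-1}$ is \emph{$\delta$-close} to $y$ if $|p-s|\le\delta$ and $|q-y(s)|\le\delta$ for some $s\in[0,L]$. Given $n$ distinct such points, list them as $(p_j,q_j)$ with parameters $s_1\ge\dots\ge s_n$, and put $(p_0,q_0)=(L,0)$ and $s_0=L$. The $j$th point is \emph{crowded} if $p_{j-1}-p_j\le\sqrt\delta$. Let $n'$ be the number of crowded points. A first moment bound controls both $n$ and $n'$.

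\begin{prop}\label{prop:moment}
Consider a point process whose $n$-point correlation functions are bounded by $C^n$ for all $n$. For each $\eps>0$ there is a constant $C_\eps$ such that the following holds for all sufficiently small $\delta$, all $L\ge1$ and all $x>0$. With probability at least $1-e^{-x}$, every path $y$ and every list of points of the process as above satisfy
\[
n+\tfrac12n'\log(1/\delta)\le\eps\int_0^L|\dot y|^2+C_\eps L+x.
\]
\end{prop}
\begin{proof}
For a constant $b>0$, define $\chi(p,q)=0$ if $p\le-2\delta$, and otherwise
\[
\chi(p,q)=\exp\Big(1+\tfrac12\log(1/\delta)\,\mathbf 1_{\{p\le\sqrt\delta\}}-\eps\,\frac{(|q|-2\delta)_+^2}{p+2\delta}-bp\Big).
\]
The integral over $q$ of the factor containing $\eps$ is at most $C_\eps(p+3\delta)^{(d-1)/2}$. Hence the integral of $\chi$ over $\{p>\sqrt\delta\}$ is at most $1/4$ if $b=b(\eps)$ is large. The integral over $\{p\le\sqrt\delta\}$ is at most $C_\eps e^{2b\delta}\delta^{(d-1)/4}$, which is below $1/4$ for small $\delta$. It follows that the sum of
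\[
\prod_{j=1}^n\chi(p_{j-1}-p_j,\,q_{j-1}-q_j)
\]
over all nonempty finite sequences of distinct points has expectation at most $\sum_{n\ge1}2^{-n}=1$; here we have absorbed the bound on the correlation functions into $C_\eps$. With probability at least $1-e^{-x}$, every such product is then at most $e^x$.

For a list of $\delta$-close points we have $0\le s_{j-1}-s_j\le p_{j-1}-p_j+2\delta$, and almost surely the right side is positive. By the Cauchy--Schwarz inequality,
\[
\sum_j\frac{(|q_{j-1}-q_j|-2\delta)_+^2}{p_{j-1}-p_j+2\delta}\le\int_0^L|\dot y|^2.
\]
Also $\sum_j(p_{j-1}-p_j)\le L+\delta$. Taking the logarithm of the product gives the result.
\end{proof}

For the Poisson process, taking $\eps=1/2$ shows that $\Ex Y_L\le CL$ in Eq.~\eqref{eq:mu}. The optimum is nonnegative, nondecreasing in $L$, superadditive under concatenation, and independent on disjoint intervals. By Kingman's subadditive ergodic theorem, $Y_L/L$ converges almost surely to the finite constant $\mu_d=\sup_{L\in\mathbb N}\Ex Y_L/L$. This constant is positive because $Y_1>0$ with positive probability.

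\subsection{The limiting variational problem}
We return to the masses and fix $\delta=\Lambda^{-1/9}$. By Eq.~\eqref{eq:coords}, in the coordinates $(t,y)$ each mass has density $\rho W^{d/2}\sqrt{\det h}$. Since $Nw^{d-1}\ell=1$, the \emph{rescaled} points $((t_i-t_0)/\ell,\,y_i/w)$ satisfy the hypothesis of Proposition \ref{prop:moment}. The rescaled interval has length $L=(\tau-t_0)/\ell\to\infty$, and rescaling divides $\int|\dot y|^2$ by $g$.

We say that a mass is \emph{close} to a path $y:[t_0,\tau]\to\R^{d-1}$ if it is $\delta$-close after rescaling. This means that $|t_i-s|\le\delta\ell$ and $|y_i-y(s)|\le\delta w$ for some $s$. Taking $x=L$ in Proposition \ref{prop:moment}, we see that for each $\eps>0$, with high probability, every path with $y(\tau)=0$ satisfies
\begin{equation}\label{eq:count}
g\,\#\{\text{masses close to }y\}\le\eps\int_{t_0}^\tau|\dot y|^2+C_\eps\theta^2.
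\end{equation}
For a continuous positive function $a$ on $[t_0-c,\tau+c]$ define
\begin{equation}\label{eq:Phi}
\Phi(a)=\mu_d\int_{t_0}^\tau\big(\rho W^{d/2}\big)^{1-\kappa}(\gamma(t))\;a(t)^{1+\kappa}\,dt.
\end{equation}
The next proposition identifies $\Phi(a)\theta^2$ as the optimal value of reward minus energy. It also shows that rewarding near misses does not increase this value.

\begin{prop}\label{prop:lpp}
Fix $a$ as above, $\eps>0$ and $C_2>0$. With high probability:
\begin{enumerate}
\item[(a)] Every path with $y(\tau)=0$ and $\Dir(y)\le C_2\theta^2$ satisfies
\[
g\sum_{X_i\text{ close to }y}a(t_i)-\Dir(y)\le(\Phi(a)+\eps)\theta^2.
\]
\item[(b)] There is a polygonal path with $y(t_0)=y(\tau)=0$ and $\Dir(y)=O(\theta^2)$, whose vertices are at least $\sqrt\delta\,\ell$ apart in time, such that the masses among its interior vertices satisfy
\[
g\sum a(t_i)-\Dir(y)\ge(\Phi(a)-\eps)\theta^2.
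\]
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: constant coefficients.} On a fixed interval $I$ consider a Poisson process of constant intensity $N\nu>0$, a constant reward $ga$ for each point on the graph, and the energy $\frac12\int_Ih(\dot y,\dot y)$ with $h$ constant. Put $\nu'=\nu/\sqrt{\det h}$. Measure time in units of $\ell'=\ell\,\nu'^{\,\kappa-1}a^{-\kappa}$, and measure $h^{1/2}y$ in units of $(ga\ell')^{1/2}$. The intensity becomes $1$. So the optimum over paths vanishing at both ends has the law of $ga\,Y_{|I|/\ell'}$, which is
\begin{equation}\label{eq:block}
\big(\mu_d\,\nu'^{\,1-\kappa}a^{1+\kappa}|I|+o(1)\big)\theta^2
\end{equation}
in probability.

The same expression is an upper bound when the endpoints are free in $\{|y|\le C\theta\}$. To see this, fix $\eps'>0$ and extend the path linearly for a time $\eps'$ at each end, so that it begins and ends in $\eps'\theta\Z^{d-1}$. This costs at most $C\eps'\theta^2$, and the number of possible pairs of endpoints is bounded independently of $N$. For each pair, subtract the affine function joining them. This shear preserves the law of the Poisson process, produces paths vanishing at both ends, and does not increase the energy. We apply Eq.~\eqref{eq:block} to each pair and let $\eps'\to0$.

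\emph{Step 2: freezing the coefficients.} Extend $X_1,\dots,X_N$ to an infinite independent sequence, and stop it at independent Poisson indices of means $(1\pm\eps')N$. This shows that, with high probability, the set of masses lies between Poisson processes of intensities $(1\pm\eps')N\rho$.

Divide $[t_0,\tau]$ into finitely many short intervals $I$. In $I\times\{|y|\le\sqrt\theta\}$ we thin the lower process and add independent points to the upper one, so that both have constant intensity. The lower intensity may be zero. We extend each of them independently to the whole space. On $I$ we also bound $a$ and $h_{t,0}$ above and below by constants. By continuity, the partition, $\eps'$ and the constants can be chosen so that the sums over $I$ of the leading coefficients in Eq.~\eqref{eq:block} are within $\eps/4$ of $\Phi(a)$, both for the choice that overestimates the score and for the choice that underestimates it.

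A path with $y(\tau)=0$ and energy $O(\theta^2)$ stays in $\{|y|\le C\theta\}$. By Step 1, the inequality in (a) therefore holds with $\eps/2$ in place of $\eps$, for any fixed $C_2$, provided that we count only masses lying exactly on the graph.

\emph{Step 3: near misses.} Let $y$ be as in (a), and work in the rescaled variables. By Proposition \ref{prop:moment} there are $O(L)$ close points, of which $o(L)$ are crowded. Delete the crowded ones. If $j\ge1$ is a remaining index and $0\le i<j$, then
\[
p_i-p_j=(p_i-p_{j-1})+(p_{j-1}-p_j)\ge-2\delta+\sqrt\delta\ge\tfrac12\sqrt\delta.
\]
Delete also the remaining points with $p_j<\sqrt\delta$, of which there are at most three. Let $\phi$ be the piecewise linear map that fixes $0$ and $L$ and sends each remaining $p_j$ to $s_j$. Let $v$ be the piecewise linear function that vanishes at $0$ and $L$ and has $v(p_j)=q_j-y(s_j)$. Then
\[
|\phi(p)-p|\le\delta,\qquad\phi'=1+O(\sqrt\delta),\qquad v'=O(\sqrt\delta).
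\]
The path $y\circ\phi+v$ passes exactly through all remaining points. In the original variables its energy is at most $\Dir(y)+o(\theta^2)$, and the deleted points carry a total reward $o(\theta^2)$. Part (a) now follows from Step 2.

\emph{Step 4: the polygon.} On each interval $I$ take a nearly optimal path, vanishing at both ends, for the lower Poisson process, the lower reward and the upper quadratic form. If the lower intensity is zero, take $y=0$. The score of this path may be taken nonnegative, so its energy is $O(\theta^2)$ by Proposition \ref{prop:moment}. It therefore stays in $\{|y|\le\sqrt\theta\}$, and the points on it are masses. List these points with $s_j=p_j$. Delete the crowded ones and those within $\sqrt\delta\,\ell$ of the left end of $I$, and join the others and the two endpoints by segments. This loses a reward $o(\theta^2)$ and does not increase the frozen energy. Concatenating the resulting paths proves (b).
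\end{proof}

\subsection{Proof of the main theorem}
We first compute the time of flight. We then vary the reward to count the masses near the minimizer, in the same way that one counts the edges of a geodesic in first-passage percolation by shifting the weights. Finally, we use capture to show that almost all of these masses are hit.

\begin{proof}[Proof of Theorem \ref{thm:main}]
A minimizer has no loops, so it visits each mass at most once. Existence, the structure of minimizers, and (i) thus follow from Proposition \ref{prop:geom}. Below, $o(1)$ denotes a quantity that tends to zero in probability, uniformly in the choice of minimizer.

\emph{Upper bound for the time.} Take the polygon of Proposition \ref{prop:lpp}(b) with $a=a_*$. Its squared slopes are at most $C\theta^2/(\sqrt\delta\,\ell)=o(1)$, so the arc $t\mapsto\Psi(t,y(t))$ is tame. Since $\sqrt{1+x}\le1+x/2$, its excess is at most $(1+o(1))\Dir(y)$. Since $\sqrt\delta\,\ell\gg r_0$, Proposition \ref{prop:gain}(b) applies to it. As $\eps$ is arbitrary, Proposition \ref{prop:reduce} yields
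\begin{equation}\label{eq:upper}
\Val_N(B)\le\tau+\Xi_N-(\Phi(a_*)-o(1))\theta^2.
\end{equation}

\emph{A priori bounds.} Let $\alpha^+$ be the final arc of any minimizer. Denote its excess by $E$, its gain by $G$ and its transverse component by $y$, and let $\mathcal S,\mathcal S'$ be as in Proposition \ref{prop:gain}. Since $\Val_N(B)=\mathcal T(\alpha^+)$, Proposition \ref{prop:reduce} and Eq.~\eqref{eq:upper} give
\begin{equation}\label{eq:GE}
G-E\ge\Phi(a_*)\theta^2-o(\theta^2+E).
\end{equation}
In particular, with high probability,
\begin{equation}\label{eq:E}
E\le2G+\theta^2\le Cg|\mathcal S|+\theta^2.
\end{equation}
By Proposition \ref{prop:geom}(a), $E\le Cg/R+\theta^2$, which is $o(\delta\ell)$ in both dimensions. If $i\in\mathcal S$, then Eq.~\eqref{eq:kin} shows that for some $s$
\[
|t_i-s|\le E+Cr_0\le\delta\ell,\qquad|y_i-y(s)|\le Cr_0\le\delta w.
\]
So every mass indexed by $\mathcal S$ is close to $y$, and Eq.~\eqref{eq:count} gives $g|\mathcal S|\le C\eps E+C_\eps\theta^2$. Choosing $\eps$ small and using Eq.~\eqref{eq:E}, we conclude that
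\[
E\le C\theta^2,\qquad g|\mathcal S|\le C\theta^2.
\]

\emph{The time of flight.} By Eq.~\eqref{eq:kin} we now have $\Dir(y)\le E+o(\theta^2)$. For each fixed continuous positive $a$, Proposition \ref{prop:lpp}(a) gives
\begin{equation}\label{eq:star}
g\sum_{i\in\mathcal S}a(t_i)-E\le(\Phi(a)+o(1))\theta^2.
\end{equation}
On the other hand, Proposition \ref{prop:gain}(a) and Eq.~\eqref{eq:GE} give
\begin{equation}\label{eq:starstar}
g\sum_{i\in\mathcal S}a_*(t_i)-E-cg|\mathcal S'|\ge G-E-o(\theta^2)\ge(\Phi(a_*)-o(1))\theta^2.
\end{equation}
Take $a=a_*$ in Eq.~\eqref{eq:star} and recall that $\theta^2=gk_N$. It follows that
\begin{equation}\label{eq:miss}
G-E=(\Phi(a_*)+o(1))\theta^2,\qquad|\mathcal S'|=o(k_N).
\end{equation}
We have $d(1-\kappa)=1+\kappa$, and $\rho=0$ on $\gamma([0,t_0])$. By Eqs.~\eqref{eq:reward} and \eqref{eq:Phi}, $\Phi(a_*)$ is therefore the limit stated in (iii). Hence (iii) follows from Eq.~\eqref{eq:miss} and Proposition \ref{prop:reduce}.

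\emph{Counting the nearby masses.} Let $\varphi$ be continuous, and put $\bar\varphi(t)=\varphi(\Psi(t,0))$. For small $|\lambda|$ apply Eq.~\eqref{eq:star} with $a=a_*+\lambda\bar\varphi$, and subtract Eq.~\eqref{eq:starstar}. This gives
\[
\frac\lambda{k_N}\sum_{i\in\mathcal S}\bar\varphi(t_i)\le\Phi(a_*+\lambda\bar\varphi)-\Phi(a_*)+o(1).
\]
Let $N\to\infty$, and then let $\lambda\to0$ from each side. Since $\varphi(X_i)=\bar\varphi(t_i)+o(1)$ for $i\in\mathcal S$ and $|\mathcal S|\le Ck_N$, we obtain
\begin{equation}\label{eq:near}
\frac1{k_N}\sum_{i\in\mathcal S}\varphi(X_i)\longrightarrow(1+\kappa)\mu_d\int_{t_0}^\tau\big(\rho W^{d/2}\big)^{1-\kappa}(\gamma(t))\,a_*(t)^\kappa\,\bar\varphi(t)\,dt.
\end{equation}
The right side is the limit stated in (ii).

\emph{Exact collisions.} Every mass on the minimizer lies on $\alpha^+$, because $U$ contains no masses, and so it is indexed by $\mathcal S$. Conversely, let $X_i$ be an isolated mass with $i\in\mathcal S\setminus\mathcal S'$, and put $\psi=W_N-m|x-X_i|^{-1}$. On $\Ball(X_i,\frac12N^{-0.9})$, Eq.~\eqref{eq:split} and Proposition \ref{prop:good} give $\psi=W+o(1)$. On this ball we then have
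\[
|\nabla\psi|\le m\sum_{j\ne i}|x-X_j|^{-2}\le2N^{0.9}\big(\psi-V_N(A)\big)\le CN^{0.9}.
\]
We apply Proposition \ref{prop:capture} to the whole minimizer with $\beta=N^{0.01}$. Here $r_*$ is comparable to $1/N$, so that
\[
\beta^4r_*\ll N^{-0.9},\qquad\beta^{-7}\psi(X_i)/r_*\ge cN^{0.93},\qquad\beta r_*\ge N^{-0.995}.
\]
The hypotheses are satisfied, and the minimizer passes through $X_i$. By Eq.~\eqref{eq:miss} and Proposition \ref{prop:good}(b), all but $o(k_N)$ of the masses indexed by $\mathcal S$ thus lie on the minimizer. Together with Eq.~\eqref{eq:near}, this proves (ii).
\end{proof}

\section{Discussion and Conclusion}
We have determined how the brachistochrone problem selects between strong and weak solutions in a large random cloud. The mean field correctly predicts the limiting shape of the curve, but not its type. If the limit crosses the cloud, the minimizer is a chain of strong solutions with a diverging number of links, and the masses joining them obey a law of large numbers. The collisions are hard to detect in the time of flight. Indeed, $\Xi_N$ is an average of independent centered variables which are square integrable, since they have only a logarithmic singularity along $\gamma$. Theorem \ref{thm:main}(iii) therefore implies that $\sqrt N(\Val_N(B)-\Val(B))$ is asymptotically Gaussian. The collisions first appear in the next term, which has order $(\log N)^{3/2}/N$ in space and $(\log N)^{4/3}/N^{2/3}$ in the plane.

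The result has three limitations. It excludes the null set of targets that are not regular. Corollary \ref{cor:shadow} says that strong solutions fail to be optimal in the shadow, and it does not rule out slower strong solutions that reach the same points. Finally, we do not know the constants $\mu_2$ and $\mu_3$ in closed form.

Two extensions seem natural, and we state them only as conjectures. First, for potentials $-|x|^{-s}$ in space with $s$ near $1$, the balance described in the introduction predicts no collisions when $s<1$ and a positive power of $N$ when $s>1$. Newton's law would then be exactly critical. Second, in the spirit of the annular problem of \cite{GG}, one can surround each mass by an obstacle of radius $N^{-p}$ with $1-\kappa<p<1$. We expect the minimizer to touch of order $k_N$ obstacles, with the factor $\kappa$ in Eq.~\eqref{eq:reward} replaced by $p-1+\kappa$.

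\end{document}
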